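# Sampled Graph Coloring for Multi-Task Learning: Upper and Lower Bounds on the Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conflict-free scheduler never updates two tasks together if their measured gradient cosine is below $-\tau$. The published guarantee for such a scheduler is a $T^{-1/2}$ rate for the squared gradient norm after $T$ steps, with $\tau$ affecting only the constant. We show that $\tau$ affects the exponent. Our scheduler samples tasks, colors the conflict graph of the sample, and visits the colors in random order. For smooth nonconvex task losses with bounded gradient dissimilarity and exact gradients, it beats $T^{-1/2}$ by a power of $T$ for every $\tau\in(0,1)$, uniformly in the number of tasks and the dimension. The same holds under mini-batch noise when the number of tasks is at least of order $\sqrt T$. We also prove lower bounds for conflict-free schedulers that know the losses and use arbitrary nonnegative step sizes. Together with a recent coloring theorem of Deguchi et al., our bounds show that the optimal task-count-independent rate with exact gradients is $T^{-1/2-\tau+O(\tau^2)}$ as $\tau\to0$.

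## 1 Introduction

In multi-task learning, several losses share one set of parameters, and their gradients can oppose each other. One remedy is to keep opposing tasks out of the same update. The SON-GOKU scheduler of Patapati and Noronha [1] joins two tasks by an edge when their gradient cosine is below $-\tau$, colors this graph greedily, and cycles through the colors. Its main convergence guarantee [1, Sect. 5.2], for step size $c/\sqrt T$, is

$$
\min_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le \frac{2(1+\tau)D}{c\sqrt T}+\frac{cLV}{\sqrt T}. \tag{1}
$$

Here $D$ is the initial objective gap, $L$ is the smoothness constant, and $V$ is a variance parameter.

Existing theory has three limitations: (1) this bound gains nothing from updating compatible tasks together; (2) faster bounds from the shuffling literature deteriorate with the number of colors, which can be polynomial in the number of tasks $K$; and (3) we know of no lower bound that measures the cost of avoiding conflicts.

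We address these with *sampled coloring*. At each refresh we color only a random sample of tasks, whose size depends on the target accuracy. Conflict graphs come from angles between vectors, so the sample needs polynomially fewer colors than it has tasks. Each step still sums the current gradients of one color class.

Throughout, each task loss is smooth, and gradient dissimilarity and noise are bounded (Section 3). Our contributions are the following.

- We replace (1) by a bound of order $T^{-(1+a)/(2+a)}+\sigma(K^aT)^{-1/2}$, where $\sigma$ is the noise level. The parameter $a>0$ is any number below an exponent $a^\star(\tau)\ge 2\tau/(1+\tau)$. The bound on the number of gradient evaluations has the same order as for SGD.
- We prove two lower bounds for conflict-free schedulers with nonnegative step sizes. With exact gradients, no $K$-independent rate has exponent above $\frac12+\frac{\tau}{1+\tau^2}$. With noise, and conflicts measured on population gradients, our power of $K$ is optimal for all but countably many $\tau$.
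- Using [12], we deduce that the optimal $K$-independent exponent with exact gradients is $\frac12+\tau+O(\tau^2)$.

## 2 Related Work

The relevant work falls into four families: (1) *Task Grouping*, (2) *Ordered Gradient Methods*, (3) *Vector Coloring*, and (4) *Lower Bounds*.

Sequential updates of task groups appear in [1] and [2]. The bound (1) has the form of the Ghadimi–Lan bound for SGD [3].

A fixed coloring turns scheduling into an incremental gradient method [4, 5, 6]. In the notation of Section 3, random reshuffling of $m$ equally large classes gives the rate

$$
O\Big(\frac{LDm}{T}+\Big(\frac{LD\sqrt{Vm}}{T}\Big)^{2/3}+\sigma\sqrt{\frac{LDm}{KT}}\Big) \tag{2}
$$

by [4, 6]. A recent survey [7] lists its noiseless form as the best known for nonconvex reshuffling. With a good coloring, (2) already yields our noise term. However, it stops improving on $T^{-1/2}$ once $m\gtrsim\sqrt T$, and our result removes this restriction. Our one-round estimate adapts the arguments of [4, 6], and sampling a cohort for each round is familiar from federated learning. Variance reduction [8] attains a $K$-independent $T^{-2/3}$ rate with exact task gradients, but its updates mix gradients of conflicting tasks.

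Karger, Motwani and Sudan [9] introduced vector colorings and the Gaussian rounding that we use; see also [10]. Feige, Langberg and Schechtman [11] built vector-colorable graphs with small independent sets by sampling a sphere. Deguchi, Kawarabayashi, Yoneda and Yoneda [12] recently improved the coloring bound of [9]. Proposition 1 restates these results in the form we need and is not new.

Our hard objective builds on the chain functions of Carmon et al. [13], and its noisy version uses the probabilistic chains of Arjevani et al. [14]. The new ingredient is a gate that opens the next link of the chain only after half of all tasks have been updated.

## 3 Problem Setup

### 3.1 Data and Notation

The vector $\theta\in\mathbb R^d$ collects shared and task-specific parameters. Task weights are absorbed into the losses $f_1,\dots,f_K$. We write

$$F=\frac1K\sum_{k=1}^Kf_k,\qquad F(\theta_0)-\inf F\le D .$$

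At step $t$, each task $k$ in the active set $S_t$ returns a stochastic gradient $g_k^{(t)}$. We assume:

- **(A1)** Each $\nabla f_k$ is $L$-Lipschitz.
- **(A2)** $\frac1K\sum_k\|\nabla f_k(\theta)-\nabla F(\theta)\|^2\le\zeta^2$ for all $\theta$.
- **(A3)** Given the past and $S_t$, the $g_k^{(t)}$ are independent, with means $\nabla f_k(\theta_t)$ and variances at most $\sigma^2$.

These are the assumptions behind (2). Assumption (A1) is stronger than smoothness of $F$ alone, which suffices for ordinary SGD.

Put $V=\sigma^2+\zeta^2$. This bounds the variance of a random task's stochastic gradient around $\nabla F$, and we read the variance parameter in (1) this way. Section 5.4 shows that $\zeta$ cannot be omitted.

**Conflict Graph.** At a refresh, each task under consideration has a unit *reference direction* $u_k$, such as its normalized gradient or a normalized exponential moving average (EMA). Tasks $i,j$ *conflict* if $\langle u_i,u_j\rangle<-\tau$, where $\tau\in(0,1)$. A set with no conflicting pair is *$\tau$-compatible*.

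**Compatibility Exponent.** Let $\alpha_\tau(N)$ be the largest integer such that every family of $N$ unit vectors, in any dimension, has a $\tau$-compatible subfamily of that size. Define

$$a^\star(\tau)=\liminf_{N\to\infty}\frac{\log\alpha_\tau(N)}{\log N}.$$

This is a nondecreasing function of $\tau$.

### 3.2 Goal

We want to make $\nabla F$ small in few steps of the form

$$\theta_{t+1}=\theta_t-\sum_{k\in S_t}\eta_{t,k}\,g_k^{(t)},\qquad \eta_{t,k}\ge0,\quad S_t\ \text{$\tau$-compatible}. \tag{3}$$

Our upper bound uses a single constant step size and allows arbitrary reference directions.

For lower bounds, the directions must be tied to the gradients. A scheduler is *admissible* if it follows (3) and, at step $t$, each $u_k$ is the direction of some convex combination of $\nabla f_k(\theta_0),\dots,\nabla f_k(\theta_t)$. A zero vector may be given any direction. This covers current, stale and EMA population gradients. An admissible scheduler may be randomized and may know the functions $f_k$ completely.

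## 4 Proposed Approach

Fix $0<a<a^\star(\tau)$, a sample size $N\le K$, and a parameter $h>0$. Each round has three stages: (1) sampling, (2) partitioning, and (3) execution.

### 4.1 Sampling and Conflict Graph Construction

Draw a uniformly random set $U$ of $N$ tasks. Obtain their reference directions by any rule, and form the conflict graph on $U$.

### 4.2 Partitioning via Balanced Coloring

By the definition of $a^\star$, there is $c_0=c_0(\tau,a)\in(0,1]$ with $\alpha_\tau(n)\ge c_0n^a$ for all $n\ge1$. While $n\ge 1$ tasks remain, remove a compatible set of size at least $c_0n^a$. By concavity, each removal lowers $n^{1-a}$ by at least $c_0(1-a)$. The number of sets is therefore at most

$$M_0=\min\big\{N,\lceil N^{1-a}/(c_0(1-a))\rceil\big\}.$$

Cut each set into as few pieces of size at most $\lceil N/M_0\rceil$ as possible. This gives at most $M:=2M_0$ pieces, and we add empty classes to reach exactly $M$. The resulting classes $C_1,\dots,C_M$ are compatible and satisfy

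$$|C_i|\le 4N/M,\qquad 2N^{1-a}\le M=O_{\tau,a}(N^{1-a}). \tag{4}$$

### 4.3 Schedule Generation and Execution

Visit the $M$ classes in uniformly random order, one per step, using (3) with $\eta_{t,k}=h/N$. Then start a new round. Empty classes count as steps.

### 4.4 Time Complexity

A refresh involves only the $N$ sampled tasks. Measuring a fresh reference gradient for each of them doubles the number of gradient evaluations.

Suppose that

$$a<\max\Big\{\frac{2\tau}{1+\tau},\ \frac3{\lceil1/\tau\rceil+2}\Big\}.$$

Then, after adjusting $c_0$, the partition can be found in expected time polynomial in $N$ and $d$, by Supp. A.1 and [9, Lemma 7.6 and its proof]. For other $a<a^\star(\tau)$, exhaustive search suffices, and we claim only the step and gradient counts.

## 5 Theoretical Analysis

The argument has three parts: (1) compatible groups have polynomial size; (2) a round approximates one full gradient step, which gives the improved rate; and (3) for small $\tau$, no admissible scheduler does much better. Proofs are in the Supplementary Materials.

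### 5.1 The Size of Low-Conflict Groups

**Proposition 1** (after [9, 11, 12]). *For every $\tau\in(0,1)$,*

$$\max\Big\{\frac{2\tau}{1+\tau},\ \frac4{\lceil1/\tau\rceil+3}\Big\}\le a^\star(\tau)\le\frac{4\tau}{(1+\tau)^2}.$$

Only the second lower bound relies on the preprint [12].

### 5.2 Descent Over One Round

Put $\nu^2=V/N$ if $N<K$, and $\nu^2=\sigma^2/K$ if $N=K$.

**Lemma 1.** *Assume (A1)–(A3) and $Lh\le1/20$. If a round starts at $\theta$ and ends at $\theta^+$, then, conditionally on the past,*

$$\mathbb EF(\theta^+)\le F(\theta)-\frac h4\|\nabla F(\theta)\|^2+4Lh^2\nu^2+\frac{39L^2h^3\zeta^2}{M}.$$

A round takes $M$ steps but divides the variance by $N$, which is polynomially larger. Disagreement between the classes enters only at third order in $h$.

### 5.3 Nonconvex Convergence Beyond the Standard Rate

**Theorem 1.** *Let $\tau\in(0,1)$ and $0<a<a^\star(\tau)$, and assume (A1)–(A3). There is $C=C(\tau,a)$ with the following property. For every $T\ge1$, sampled coloring, with $N$ and $h$ chosen from $L,D,\sigma,\zeta,K,T$ as in Supp. C, satisfies*

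$$
\min_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le C\left[\frac{LD}T+V^{\frac1{2+a}}\Big(\frac{LD}T\Big)^{\frac{1+a}{2+a}}+\sigma\sqrt{\frac{LD}{K^aT}}\right]. \tag{5}
$$

*When tuned for a target $\varepsilon^2$, it reaches that value using $O_{\tau,a}\big(LD(\varepsilon^2+V)/\varepsilon^4\big)$ task gradients in its updates.*

Up to the constant, (5) never exceeds the SGD rate $LD/T+\sqrt{LDV/T}$. Its last term can be dropped if $\sigma=0$ or $K\ge(VT/(LD))^{1/(2+a)}$. The exponent is then $\frac{1+a}{2+a}>\frac12$. For example, at $\tau=\frac12$ every exponent below $\frac7{11}$ is attained with polynomial-time coloring.

The theorem needs no separation margin and no accuracy guarantee for the estimated graph.

### 5.4 Limits for Every Admissible Scheduler

**Theorem 2.** *Let $0<\tau<\tau'<1$ and $a^\star(\tau')<b<1$. There are $c>0$ and infinitely many $K$ for which the following hold at tolerance $\tau$.*

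1. *There is a $K$-task instance of (A1)–(A3), with $L=D=\zeta=1$ and $\sigma=0$, on which every admissible scheduler has*
$$\|\nabla F(\theta_t)\|^2\ge c/K\qquad\text{for all }t\le cK^{2-b}.$$
2. *For every $T\ge1$ there is a $K$-task instance, with $L=D=\zeta=\sigma=1$, on which every admissible scheduler has*
$$\mathbb E\min_{t\le T}\|\nabla F(\theta_t)\|^2\ge c\,(K^bT)^{-1/2}.$$

*For schedulers that activate one task per step, part 1 holds with $b=0$.*

By the last statement, no ordering of single tasks has a $K$-independent exponent above $\frac12$. Grouping is therefore necessary for the gain in Theorem 1.

Part 1 also excludes a $K$-independent $O(1/T)$ rate with exact gradients. If $V$ in (1) measured only mini-batch noise, a step size of order $1/L$ would give that rate. So $V$ has to account for task dissimilarity.

Part 2 shows that the last term of (5) cannot hold with any $a>a^\star(\tau)$ when $a^\star$ is continuous at $\tau$. By monotonicity, this covers all but countably many $\tau$.

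### 5.5 The Optimal Exponent to First Order

Let $\rho^\star(\tau)$ be the supremum of all $\rho$ for which admissible schedulers, given $T$, can guarantee $\min_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2=O(T^{-\rho})$. The guarantee must be uniform over $K$, $d$, and all instances with $L=D=\zeta=1$ and $\sigma=0$.

**Corollary 1.** *For every $\tau\in(0,1)$,*

$$\max\Big\{\frac\tau{2+4\tau},\ \frac1{\lceil1/\tau\rceil+5}\Big\}\le\rho^\star(\tau)-\frac12\le\frac\tau{1+\tau^2}.$$

*In particular, $\rho^\star(\tau)=\frac12+\tau+O(\tau^2)$ as $\tau\to0$.*

*Proof.* Sampled coloring is admissible when its reference directions come from the gradients at the start of each round. Theorem 1 gives $\rho^\star\ge\frac12+\frac{a^\star}{4+2a^\star}$, and we substitute the lower bounds of Proposition 1.

Theorem 2(1), with $T=\lfloor cK^{2-b}\rfloor$, gives $\rho^\star\le1/(2-b)$. Let $b\downarrow4\tau'/(1+\tau')^2$ and then $\tau'\downarrow\tau$. The limit is $\frac{(1+\tau)^2}{2(1+\tau^2)}=\frac12+\frac\tau{1+\tau^2}$. ∎

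Without [12], the same proof gives $\rho^\star(\tau)=\frac12+\Theta(\tau)$.

## 6 Discussion

The bounds on $\rho^\star$ agree to first order at $\tau=0$, but they do not determine it at any fixed $\tau$. As $\tau\to1$, our achievable exponent tends to $\frac23$, while our upper limit tends to $1$.

The improvement over (2) concerns problems with many tasks. For fixed $K$ and very large $T$, the scheduler uses $N=K$, and Lemma 1 recovers (2). When $N<K$, each task is updated with probability $N/K$ per round, so we give up the deterministic bound on waiting times in [1]. All results are worst-case guarantees, and we report no experiments.

## 7 Conclusion

Coloring a sample of the right size turns the geometry of conflict graphs into a better convergence exponent. For smooth tasks with bounded dissimilarity and exact gradients, this exponent is independent of the number of tasks and is optimal among admissible schedulers to first order in $\tau$.

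# Supplementary Materials

## A Proof of Proposition 1

### A.1 Large Compatible Sets

We use the rounding of [9]. Fix $0<a<2\tau/(1+\tau)$ and $n$ unit vectors. Let $z$ be a standard Gaussian vector, and keep the indices with $\langle z,u_k\rangle\ge t$. Choose $t$ so that each index is kept with probability $n^{a-1}$. Then $t^2=(2(1-a)+o(1))\log n$.

A conflicting pair has $\|u_i+u_j\|^2<2(1-\tau)$. Both indices are kept with probability at most

$$\Pr[\langle z,u_i+u_j\rangle\ge2t]\le e^{-t^2/(1-\tau)}.$$

The expected number of kept conflicting pairs is thus at most $n^{2-2(1-a)/(1-\tau)+o(1)}=o(n^a)$. Deleting one endpoint of each leaves a compatible set of expected size at least $n^a/2$ for large $n$. Hence $a^\star(\tau)\ge2\tau/(1+\tau)$. The size is at most $n$, so it reaches $n^a/4$ with probability at least $1/(4n)$. Repetition therefore takes expected polynomial time.

A graph is *vector $k$-colorable* if its vertices can be given unit vectors with inner product at most $-1/(k-1)$ on every edge. For each fixed integer $k\ge3$, such graphs on $n$ vertices have chromatic number at most $n^{1-4/(k+2)+o(1)}$ [12, Sect. 1.4]. A conflict graph qualifies with $k=\lceil1/\tau\rceil+1$. Its largest color class gives the second lower bound.

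### A.2 Families With Only Small Compatible Sets

We follow the construction of [11]. Put

$$s=\frac{\tau(1-\tau)}{1+3\tau},\qquad w=\frac{s+\tau}{1-s}=\frac{2\tau}{1+\tau},\qquad p=-\log(1-w^2),\qquad q=-\log(1-s).$$

Then

$$\frac pq\le\frac{w^2}{(1-w^2)s}=\frac{4\tau}{(1-\tau)^2},\qquad\text{so}\qquad\frac p{p+q}\le\frac{4\tau}{(1+\tau)^2}.$$

It suffices to prove $\alpha_\tau(N)\le N^{p/(p+q)+o(1)}$.

**Large sets contain many conflicts.** Let $\mu$ be the uniform probability measure on $S^{d-1}$, with $d=\lceil2\log N/(p+q)\rceil$. We use the standard estimate $\mu(x_1>r)=(1-r^2)^{d/2+o(d)}$ for fixed $r\in(0,1)$. For independent uniform $x',y'\in S^{d-2}$, define

$$\beta=2\mu(x_1^2>s)=N^{-\frac q{p+q}+o(1)},\qquad\delta=\tfrac14\Pr[\langle x',y'\rangle<-w]=N^{-\frac p{p+q}+o(1)}.$$

We claim that every measurable $E$ with $\mu(E)\ge\beta$ satisfies

$$(\mu\otimes\mu)\{(x,y)\in E^2:\langle x,y\rangle<-\tau\}\ge\delta\mu(E)^2. \tag{6}$$

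The Baernstein–Taylor inequality [15] states that, for bounded nondecreasing $\kappa$, spherical caps maximize $\iint_{E\times E}\kappa(\langle x,y\rangle)\,d\mu\,d\mu$ among sets of a given measure. Taking $\kappa=\mathbf 1_{[-\tau,1]}$ reduces (6) to a cap centered at $e_1$.

At least half of this cap has $x_1^2\le s$. Write its points as $x=(x_1,\sqrt{1-x_1^2}\,x')$, where $x'$ is uniform and independent of $x_1$. If $x_1^2,y_1^2\le s$ and $\langle x',y'\rangle<-w$, then $\langle x,y\rangle<s-(1-s)w=-\tau$. This proves (6).

**Sampling.** We use a container argument in the manner of [16]. Let $E^x$ be the set of points of $E$ that do not conflict with $x$, and let

$$E^\circ=\{x\in E:\mu(E\setminus E^x)<\delta\mu(E)/2\}.$$

If $\mu(E)\ge2\beta$, then $\mu(E^\circ)<\mu(E)/2$. Otherwise, (6) would give conflicting pairs in $E^\circ$ of measure at least $\delta\mu(E^\circ)\mu(E)/2$, contrary to the definition of $E^\circ$.

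Draw $X_1,\dots,X_N$ independently from $\mu$, and let $I$ index a compatible subfamily. Start with $E=S^{d-1}$ and repeat the following while $\mu(E)\ge2\beta$:

- If $X_i\in E^\circ$ for all $i\in I$, replace $E$ by $E^\circ$.
- Otherwise, choose $i\in I$ with $X_i\notin E^\circ$ and replace $E$ by $E^{X_i}$.

Each move keeps the subfamily inside $E$ and multiplies $\mu(E)$ by at most $1-\delta/2$. The process ends within $\ell=\lceil2\delta^{-1}\log(1/\beta)\rceil$ moves. The final set is determined by a word of length at most $\ell$ over $\{\circ,1,\dots,N\}$ and the sample points named in that word. There are at most $(N+2)^\ell$ words.

Fix a word and condition on its named points. Suppose its set has measure below $2\beta$. For an integer $m\ge4eN\beta$, the set contains $m$ or more unnamed sample points with probability at most $(2eN\beta/m)^m\le2^{-m}$.

Take the least integer $m>\max\{4eN\beta,\ \ell\log_2(N+2)\}$. By a union bound, with positive probability every compatible $I$ satisfies

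$$|I|\le m+\ell=N^{p/(p+q)+o(1)}.\qquad∎$$

## B Proof of Lemma 1

Number the classes in the order visited, and let $x_0=\theta,\dots,x_M=\theta^+$ be the iterates. Put

$$F_i=\frac1N\sum_{k\in C_i}f_k,\qquad G=\|\nabla F(\theta)\|,\qquad\Gamma=\max_{j\le M}\mathbb E\|x_j-\theta\|^2 .$$

By (A1) and (A3), $\Gamma$ is finite. Write $x_j-\theta=-h(P_j+Q_j+W_j)$, where

$$P_j=\sum_{i\le j}\nabla F_i(\theta),\qquad Q_j=\sum_{i\le j}\big(\nabla F_i(x_{i-1})-\nabla F_i(\theta)\big),$$

and $W_j$ is $1/N$ times the sum of the gradient noises in the first $j$ steps.

**Noise and sampling.** By (A3), $W_j$ is a mean-zero martingale with $\mathbb E\|W_j\|^2\le\sigma^2/N$. The vector $P_M=\frac1N\sum_{k\in U}\nabla f_k(\theta)$ does not depend on the coloring. Its mean is $\nabla F(\theta)$. Its variance is at most $\zeta^2/N$, and is zero if $N=K$. Hence

$$\mathbb E\|P_M\|^2+\mathbb E\|W_j\|^2\le G^2+\nu^2 .$$

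**Partial sums.** Condition on the unordered partition. By the formula for sampling without replacement, $P_j$ has mean $(j/M)P_M$ and variance at most

$$\frac{j(M-j)}{M(M-1)}\sum_i\|\nabla F_i(\theta)\|^2\le\frac4{MN}\sum_{k\in U}\|\nabla f_k(\theta)\|^2.$$

The inequality uses Cauchy–Schwarz and (4). Averaging over $U$, and using (A2) and $M\ge2$, gives

$$\mathbb E\|P_j\|^2\le\mathbb E\|P_M\|^2+2G^2+4\zeta^2/M.$$

**Drift.** The weights $|C_i|/N$ sum to one and are at most $4/M$. By (A1) and Jensen's inequality,

$$\mathbb E\|Q_j\|^2\le L^2\,\mathbb E\sum_i\frac{|C_i|}N\|x_{i-1}-\theta\|^2\le4L^2\Gamma .$$

Together these give $\Gamma\le3h^2(3G^2+4\zeta^2/M+\nu^2+4L^2\Gamma)$. Since $12L^2h^2\le0.03$,

$$\Gamma\le13h^2(G^2+\nu^2+\zeta^2/M). \tag{7}$$

**Descent.** Smoothness of $F$ gives

$$
\begin{aligned}
\mathbb EF(\theta^+)-F(\theta)&\le-hG^2-h\langle\nabla F(\theta),\mathbb EQ_M\rangle+\tfrac L2\mathbb E\|x_M-\theta\|^2\\
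&\le-\tfrac h2G^2+2hL^2\Gamma+\tfrac32Lh^2(G^2+\nu^2+4L^2\Gamma)\\
&\le-\tfrac h2G^2+3hL^2\Gamma+\tfrac32Lh^2(G^2+\nu^2).
\end{aligned}
$$

Insert (7) and use $Lh\le1/20$. The coefficient of $hG^2$ is at most $-\frac12+\frac{39}{400}+\frac3{40}<-\frac14$. The coefficient of $Lh^2\nu^2$ is at most $\frac{39}{20}+\frac32<4$. The remaining term is $39L^2h^3\zeta^2/M$. ∎

## C Proof of Theorem 1

Fix $\varepsilon>0$. Smoothness gives $\|\nabla F(\theta_0)\|^2\le2LD$, so we may assume $\varepsilon^2<2LD$. Choose

$$Z=1+\frac V{\varepsilon^2},\qquad N=\min\big\{K,\lceil Z^{1/(1+a)}\rceil\big\},\qquad\frac1{Lh}=48\Big(1+\frac{\nu^2}{\varepsilon^2}+\frac\zeta{\varepsilon\sqrt M}\Big).$$

Run $n=\lceil12D/(h\varepsilon^2)\rceil\le24D/(h\varepsilon^2)$ rounds. Summing Lemma 1 gives

$$\frac1n\sum_{r<n}\mathbb E\|\nabla F(\theta_{rM})\|^2\le\frac{4D}{hn}+16Lh\nu^2+\frac{156L^2h^2\zeta^2}M\le\varepsilon^2 .$$

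Below, $\lesssim$ hides constants depending only on $\tau$ and $a$. The number of steps is

$$nM\lesssim\frac{LD}{\varepsilon^2}\Big(M+\frac{M\nu^2}{\varepsilon^2}+\sqrt{MZ}\Big).$$

By (4), $M\lesssim Z^{(1-a)/(1+a)}$, so $M+\sqrt{MZ}\lesssim Z^{1/(1+a)}$. For the middle term there are two cases:

- If $N<K$, then $M\nu^2/\varepsilon^2\lesssim N^{-a}Z\le Z^{1/(1+a)}$.
- If $N=K$, then $M\nu^2/\varepsilon^2\lesssim\sigma^2/(K^a\varepsilon^2)$.

Thus, for some $C_1=C_1(\tau,a)\ge1$,

$$nM\le C_1\frac{LD}{\varepsilon^2}\Big(1+\Big(\frac V{\varepsilon^2}\Big)^{\frac1{1+a}}+\frac{\sigma^2}{K^a\varepsilon^2}\Big). \tag{8}$$

Now let $\varepsilon^2$ be the right side of (5), with $C=3C_1$. Each of the three terms in (8) is then at most $T/3$. So $nM\le T$, which proves (5).

Finally, for any target $\varepsilon$, the number of task gradients used in updates is

$$nN\lesssim\frac{LD}{\varepsilon^2}\Big(N+\frac V{\varepsilon^2}+\sqrt{ZN^{1+a}}\Big)\lesssim\frac{LDZ}{\varepsilon^2}.\qquad∎$$

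## D Proof of Theorem 2

We construct unnormalized instances and rescale them in D.6.

### D.1 Task Directions

For infinitely many $N$, there are $N$ unit vectors with no $\tau'$-compatible subfamily larger than $N^b$. Adjoin their negatives. This gives $K=2N$ unit vectors $v_k$ with $\sum_kv_k=0$, whose $\tau'$-compatible subfamilies have size at most $\alpha:=2K^b$.

Put $\gamma=(\tau'-\tau)/8$. With $e_k$ the standard basis of $\mathbb R^K$, define

$$\xi_k=\big(v_k,\ \gamma(e_k-\tfrac1K\mathbf 1)\big).$$

Then $\sum_k\xi_k=0$ and $\|\xi_k\|^2\le2$. Suppose numbers $m_k\ge0$ have sum $m$, and at most $K/2$ of them are nonzero. By Cauchy–Schwarz,

$$\Big\|\sum_km_k\xi_k\Big\|^2\ge\gamma^2\Big(\sum_km_k^2-\frac{m^2}K\Big)\ge\frac{\gamma^2m^2}K. \tag{9}$$

### D.2 A Gated Chain

Fix three smooth functions on $\mathbb R$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
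- $A\ge1$ is nondecreasing, has $A'=1$ on $[0,2]$, and has $A'=0$ outside $[-1,3]$.
- $\varphi$ takes values in $[0,1]$, vanishes outside $[-1,1]$, and satisfies $\varphi'\le1=\varphi'(0)$.

For $\varphi$, take a narrow bump, translate its point of largest slope to $0$, and scale that slope to $1$.

Let $x\in\mathbb R^n$, with the convention $x_0=2$, and let $y$ lie in the space containing the $\xi_k$. Define

$$
\begin{aligned}
R(x)&=\sum_{i=1}^n\psi(x_{i-1})\varphi(x_i),\\
H(x,y)&=-\sum_{i=1}^n\psi(x_{i-1})A(x_i)+\psi(\|y\|)\,A(R(x))+\sqrt{1+\|y\|^2}.
\end{aligned}
$$

Write $\partial_i=\partial/\partial x_i$, and let

$$\mathcal X=\{x\in[0,\infty)^n:\ x_i>0\Rightarrow x_{i-1}>1\text{ for all }i\}.$$

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that:*

*(a) $\nabla H$ is $C_0$-Lipschitz, $|\partial_iH|\le C_0$, $\|\nabla_yH\|\le C_0$, and $H(0)-\inf H\le C_0n$.*

*For $x\in\mathcal X$ and any $y$:*

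*(b) $\partial_iH\le0$ for all $i$.*

*(c) If $x_i=0$, then $\partial_iH=0$ unless both $x_{i-1}>1$ and $\|y\|<2$.*

*(d) If $x_n=0$, then $\|\nabla H\|^2\ge\frac12$.*

*Proof.* Both sums have bounded partial derivatives and tridiagonal Hessians with bounded entries. Their gradients are therefore $O(1)$-Lipschitz, uniformly in $n$. Since $R\ge0$ everywhere, smoothness gives $\|\nabla R\|^2=O(R)$. Since $A'(R)$ and $A''(R)$ vanish for $R\ge3$, the function $A\circ R$ has bounded value, gradient and Hessian. The same is true of $\psi(\|y\|)$. The last term of $H$ is positive and has bounded gradient and Hessian. The first sum is $O(n)$ in absolute value. This proves (a).

Let $x\in\mathcal X$. If $j$ is the first index with $x_j\le1$, all later coordinates vanish, and only the $j$th term of $R$ can be nonzero. If there is no such index, $R=0$. In both cases $0\le R\le1$, so $A'(R)=1$. With $\vartheta=\psi(\|y\|)\in[0,1]$, we obtain

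$$-\partial_iH=\psi(x_{i-1})\big[A'(x_i)-\vartheta\varphi'(x_i)\big]+\psi'(x_i)\big[A(x_{i+1})-\vartheta\varphi(x_{i+1})\big], \tag{10}$$

where the second term is absent for $i=n$.

The first bracket is nonnegative because $A'=1\ge\vartheta\varphi'$ on $[0,1]$ and $\varphi'=0$ beyond $1$. The second is nonnegative because $A\ge1\ge\varphi$. This proves (b). At $x_i=0$, the right side of (10) equals $\psi(x_{i-1})(1-\vartheta)$, which proves (c).

For (d), first suppose $\|y\|\ge1$. Then

$$\|\nabla_yH\|=\psi'(\|y\|)A(R)+\frac{\|y\|}{\sqrt{1+\|y\|^2}}\ge\frac1{\sqrt2}.$$

If $\|y\|<1$, then $\vartheta=0$. For the first index $i$ with $x_i<2$, formula (10) gives $-\partial_iH\ge1$. ∎

### D.3 The Instance

Set $\Lambda=6C_0\sqrt n/\gamma$ and

$$f_k(x,y)=H(x,y)+\Lambda\langle\xi_k,y\rangle,\qquad\theta_0=0 .$$

Then $F=H$. By Lemma 2(a), $\|\nabla H\|\le2C_0\sqrt n\le\gamma\Lambda$. At every point, $\nabla f_k/\Lambda$ is therefore within $2\gamma$ of the unit vector $(0,v_k,0)$. The same holds for convex combinations of these gradients.

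After normalization, $u_k$ is within $4\gamma$ of that vector. So $\langle u_i,u_j\rangle\ge-\tau$ implies $\langle v_i,v_j\rangle\ge-\tau-8\gamma=-\tau'$. Every admissible step thus has

$$|S_t|\le\alpha. \tag{11}$$

By Lemma 2(b,c) and induction, every exact-gradient trajectory of (3) has $x\in\mathcal X$, and each coordinate $x_i$ is nondecreasing in time. This holds however large the step sizes are.

### D.4 Exact Gradients

Take $n=K$. Let $t_i$ be the step at which $x_i$ first becomes positive, so that $x_i(t_i)=0<x_i(t_i+1)$. If this never happens, set $t_i=\infty$.

Suppose $t_{i+1}$ is finite. By Lemma 2(c), $t_i<t_{i+1}$ and

$$\|y(t_i)\|<2,\qquad\|y(t_{i+1})\|<2,\qquad x_i(t_{i+1})>1 .$$

Let $m_k$ be the total step size given to task $k$ during steps $t_i,\dots,t_{i+1}-1$, and put $m=\sum_km_k$. During these steps $x_i$ rises from $0$ to above $1$, so $C_0m\ge1$. Summing the updates of $y$ gives

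$$\Lambda\Big\|\sum_km_k\xi_k\Big\|\le\|y(t_{i+1})-y(t_i)\|+C_0m\le4+C_0m\le5C_0m .$$

If at most $K/2$ tasks were used, (9) would make the left side at least $6C_0m$. Hence more than $K/2$ tasks were used, and (11) gives $t_{i+1}-t_i\ge K/(2\alpha)$.

It follows that $x_n=0$ for all $t\le K(K-1)/(2\alpha)$. By Lemma 2(d), $\|\nabla F(\theta_t)\|^2\ge\frac12$ for all $t\le K^{2-b}/8$. If only one task is active per step, the same argument applies with $\alpha=1$.

### D.5 Noisy Gradients

Given $T$, take $n=\lceil\sqrt{2\alpha T}\rceil$. We define the stochastic gradient following [14]. For $x\in\mathcal X$, return $\nabla f_k$, but multiply its $x_i$-components with $x_i=0$ by $nB$. Here $B$ is a Bernoulli variable with mean $1/n$, independent across tasks and steps. Outside $\mathcal X$, return the exact gradient.

This estimator is unbiased. By Lemma 2(c), at most one affected component is nonzero, so the variance is at most $C_0^2n$. The multipliers are nonnegative, so $x$ still remains in $\mathcal X$ and is coordinatewise nondecreasing.

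In each step, the number of positive coordinates grows by at most one. By (11), it grows with conditional probability at most $\alpha/n$. Markov's inequality gives

$$\Pr[x_n(T)>0]\le\frac{\alpha T}{n^2}\le\frac12 .$$

Lemma 2(d) now gives $\mathbb E\min_{t\le T}\|\nabla F(\theta_t)\|^2\ge\frac14$.

### D.6 Rescaling

Put $\lambda^2=72n/\gamma^2$. Replace $f_k(\theta)$ by $f_k(\lambda\theta)/(C_0\lambda^2)$, and scale the stochastic gradients accordingly. Cosines are unchanged, and admissible trajectories correspond after rescaling the step sizes.

The new losses are $1$-smooth. The initial gap and the noise variance are at most $n/\lambda^2\le1$. The dissimilarity in (A2) is at most $2\Lambda^2/(C_0\lambda)^2=1$. Squared gradient norms are multiplied by $\gamma^2/(72C_0^2n)$.

With $n=K$, D.4 gives part 1 and the single-task statement. With $n=O(\sqrt{K^bT})$, D.5 gives part 2. ∎
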